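# Tuning SMC Step Sizes Faster than Golden Section Search via Randomized Lazy Halving

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Monte Carlo (SMC) samplers with unadjusted kernels can be tuned by solving one scalar minimization problem per step. Kim et al. (2025) solve it with golden section search, which spends about $1.4404\log_2 n$ objective evaluations to shrink the search range by a factor $n$. By a theorem of Kiefer (1953), no deterministic method has a smaller constant, even on unimodal objectives. In this work, we show that a randomized method does. Our algorithm only compares objective values, always returns a correct answer, and uses $(11/8+o(1))\log_2 n$ evaluations in expectation on every unimodal objective. Under the weaker assumption of Kim et al., it remains faster than golden section search with up to $n^{c}$ local minima, for an absolute $c>0$. It can also be run so that its cost never exceeds the golden section cost to leading order. Finally, the cost of a degenerate initial guess drops from linear to logarithmic in its distance from the feasible region.

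## 1. Introduction

Sequential Monte Carlo samplers (Del Moral et al., 2006) move particles through a sequence of distributions using Markov kernels, and their accuracy depends on the step size of each kernel. Kim et al. (2025) choose these step sizes one at a time by minimizing an estimated incremental Kullback–Leibler (KL) divergence. Their main theorem bounds the number of objective evaluations needed to get within $\epsilon$ of a local minimum. The bound has three parts: backing off from degenerate step sizes, bracketing a minimum, and golden section search.

The last part appears to leave no room for improvement. Fibonacci search is minimax optimal among deterministic methods (Kiefer, 1953; Avriel & Wilde, 1966), and golden section search has the same leading cost, $\log_\phi n$, where $\phi$ is the golden ratio. This constant persists when the first evaluation is prescribed (Witzgall, 1972) and when the domain is unbounded (Goldstein & Reingold, 1993).

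The faster methods known to us rely on more structure. They exploit smoothness (Brent, 1973), convexity (Orseau & Hutter, 2023), or local symmetry about the minimizer (Pronzato et al., 2000), or they optimize against a prior (Fine, 1966). Randomization is known to help in other problems, such as finding stationary points on the line (Chewi et al., 2023) and global optimization over convex, symmetric function classes (Krieg, 2026). We know of no earlier method that goes below Kiefer's constant on all unimodal functions.

In this work, we give such a method, which we call *lazy halving* (§3.1). It halves a randomly shifted mesh in every round, at a cost of one or two evaluations. For any fixed unimodal objective, only about $3/8$ of the rounds need the second evaluation on average. We build a step size tuning algorithm around this routine (§3.2) and analyze it under exactly the assumption of Kim et al., which allows infinite values and many local minima (§3.3). All proofs are in Appendix B.

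## 2. Background

**Notation.** Let $\phi=(1+\sqrt5)/2$, $\kappa=\log_\phi 2\approx1.4404$, and $\log_+x=\log\max(x,1)$. Constants hidden by $\mathrm O(\cdot)$ in our results are absolute. Probabilities refer only to the random choices of the search algorithm.

### 2.1. Step Size Tuning in SMC Samplers

At step $t$, the sampler moves a particle $\xi$ to $T_t^h(\xi;\eta)$, where $h>0$ is the step size and $\eta$ is noise. It then reweights the particle by a potential $G_t$. Kim et al. (2025) subsample particles $\xi_1,\dots,\xi_m$, draw $\eta_1,\dots,\eta_m$ once, and minimize

$$
\mathcal L(h)=-\frac1m\sum_{j=1}^m\log G_t^h\big(\xi_j,T_t^h(\xi_j;\eta_j)\big)+\tau\,\mathrm{reg}(h).
$$

A numerical failure is recorded as $\mathcal L(h)=+\infty$. Since the particles and the noise are frozen, $\mathcal L$ is a fixed function during the search and cannot react to the search algorithm's coins. We work in log-scale, with $f(x)=\mathcal L(e^x)$ and initial guess $x_{\mathsf g}=\log h_{\mathsf{guess}}$.

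### 2.2. Brackets

Write $x\prec y$, and call $x$ *better* than $y$, if $f(x)<f(y)$, or if $f(x)=f(y)$ and $x<y$. This is a strict total order on $\mathbb R$. Of two degenerate step sizes it prefers the smaller, so they will need no separate treatment.

A *bracket* is a triple $\mathcal B=(a,b,c)$ with $a<b<c$, $b\prec a$ and $b\prec c$. Its *interval* is the open interval $(a,c)$, and its *width* is $|\mathcal B|=c-a$. We use the same terms for other strict total orders.

## 3. Adaptation Methodology

### 3.1. Lazy Halving

Suppose $b$ is better than both of its neighbors on a mesh of size $\ell$. Ordinary interval halving may have to probe both $b-\ell/2$ and $b+\ell/2$. Lazy halving probes only one. If that probe fails, it halves the mesh anyway and turns around. The skipped point is evaluated only if the next probe succeeds.

Fix a strict total order $\lhd$ on $\mathbb R$. A *state* at mesh $\ell$ is a bracket of one of two shapes, with a direction $\sigma\in\{-1,+1\}$:

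- $\mathsf{Bal}(b,\sigma)$ has middle point $b$ and ends $b\pm\ell$, where $b\lhd b-\sigma\ell\lhd b+\sigma\ell$.
- $\mathsf{Skew}(b,\sigma)$ has middle point $b$ and ends $b-\sigma\ell$ and $b+2\sigma\ell$.

A *round* evaluates the probe $x=b+\sigma\ell/2$. With $y=b+\sigma\ell$, it then moves to the following state at mesh $\ell/2$.

| Rule | Condition | New state | Evaluated |
|---|---|---|---|
| R1 | $b\lhd x$ | $\mathsf{Skew}(b,-\sigma)$ | $x$ |
| R2 | $x\lhd b$, state is $\mathsf{Bal}$ | $\mathsf{Bal}(x,\sigma)$ | $x$ |
| R3 | $x\lhd b$, state is $\mathsf{Skew}$ | $\mathsf{Skew}(y,\sigma)$ if $y\lhd x$; $\ \mathsf{Bal}(x,-\sigma)$ if $x\lhd y\lhd b$; $\ \mathsf{Bal}(x,\sigma)$ if $b\lhd y$ | $x,y$ |

By transitivity, each rule produces a valid state, and the new interval lies inside the old one. We call a round *double* if it uses R3.

A single run may have many double rounds. The gain appears when we compare the two runs that start at the same point in opposite directions. As long as they approach the same minimum, at most one of them has a double round at any time. If the starting point is random, then in a quarter of the rounds neither has one. The average cost per run and per round is therefore $1+\frac12\cdot\frac34=\frac{11}8$. Lemmas 4 and 5 make this precise.

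Random offsets are a familiar device in search problems (Kao et al., 1996), and our count of the starting points is an encoding argument in the sense of Morin et al. (2017).

### 3.2. Algorithm for Step Size Tuning

Algorithm 1 combines three routines, specified in Appendix A. `FindBracket` finds an initial bracket by searching over exponents, following Bentley & Yao (1976). `LazyHalving` runs a *block* of $s+3$ rounds with fresh randomness and shrinks the bracket by a factor of at least $2^s$. If the blocks fall too far behind the golden section rate, `GoldenFinish` takes over. Using golden section steps as a fallback goes back to Brent (1973).

> **Algorithm 1:** `TuneStepsize`$(\mathcal L,h_{\mathsf{guess}},\epsilon,s)$
>
> 1. Set $\mathcal B\leftarrow$ `FindBracket`$(x_{\mathsf g},\epsilon)$, $\;k\leftarrow\lceil\log_2(|\mathcal B|/\epsilon)\rceil$, $\;i\leftarrow0$, $\;N\leftarrow0$.
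> 2. While $|\mathcal B|>\epsilon$ and $N\le(\kappa s+6)\,i+k/s$: set $\mathcal B\leftarrow$ `LazyHalving`$(\mathcal B,s)$, add the cost of this block to $N$, and increase $i$ by one.
> 3. If $|\mathcal B|>\epsilon$, set $\mathcal B\leftarrow$ `GoldenFinish`$(\mathcal B,\epsilon)$.
> 4. Return $e^b$, where $b$ is the middle point of $\mathcal B$.

The block length $s$ is a positive integer. It may be fixed in advance or chosen as a function of $k$ after Line 1.

### 3.3. Analysis of the Algorithm

We use Assumption 1 of Kim et al. (2025), written in log-scale.

**Assumption 1.** There are real numbers $\underline x\le\overline x$ and a threshold $x^\infty\in(\overline x,\infty]$ such that

- (a) $f$ is finite and continuous below $x^\infty$ and equals $+\infty$ from $x^\infty$ on;
- (b) $f$ is strictly decreasing on $(-\infty,\underline x]$;
- (c) $f$ is strictly increasing on $[\overline x,x^\infty)$.

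Let $h^\infty,\underline h,\overline h$ be the corresponding step sizes, and put $h_0=\min(h_{\mathsf{guess}},h^\infty)$. Define

$$
\Delta=\log_+(\overline h/h_0)+\log_+(h_0/\underline h),\qquad \Delta_\infty=\log_+(h_{\mathsf{guess}}/h^\infty).
$$

For fixed back-off and bracketing parameters, Theorem 1 of Kim et al. gives $\mathrm O\big(\Delta_\infty+\log(2+(1+\Delta)/\epsilon)\big)$ evaluations. Its bracketing stage is itself logarithmic in $\Delta$, and this cost is added to that of golden section search.

Our bounds depend on

$$
R=\max(\overline x-x_{\mathsf g},\,x_{\mathsf g}-\underline x)\le\Delta+\Delta_\infty,\qquad n=4+R/\epsilon .
$$

By a local minimum we always mean one in $(-\infty,x^\infty)$. Let $M$ be the least number of closed intervals of length $\epsilon$ that cover all local minima of $f$. It is finite because they all lie in $[\underline x,\overline x]$. The algorithm knows neither $R$ nor $M$.

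**Theorem 1.** *Suppose Assumption 1 holds and $s\ge1$. On every run, Algorithm 1 returns $h\in(0,h^\infty)$ such that $\log h$ is within $\epsilon$ of a local minimum of $f$. Its number $\mathcal C$ of objective evaluations satisfies the following.*

*(i) On every run,*

$$
\mathcal C\le\log_\phi n+\mathrm O\Big(\frac{\log n}{s}+s+\log\log n\Big).
$$

*(ii) For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathcal C\le\frac{11}{8}\log_2 n+\mathrm O\Big(\frac{\log n}{s}+s^2\log\frac{2M}{\delta}+\log\log n\Big).
$$

*The same bound with $\delta=1$ holds for $\mathbb E\,\mathcal C$.*

*Proof.* See Appendix B.6.

The distance $\Delta_\infty$ now enters only through a logarithm, and bracketing no longer contributes to the leading term. Taking $s$ to be a large constant also shows that there is an absolute $c>0$ with $\mathbb E\,\mathcal C\le1.4\log_2n$ whenever $n$ is large and $M\le n^c$.

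The parameter $s$ can be eliminated. The sharpest form holds in the unimodal case.

**Assumption 2.** Assumption 1 holds with $\underline x=\overline x$.

**Corollary 1.** *(a) Under Assumption 1, the choice $s=\lceil k^{1/3}\rceil$ gives $\mathcal C\le\log_\phi n+\mathrm O(\log^{2/3}n)$ on every run, and*

$$
\mathbb E\,\mathcal C\le\tfrac{11}8\log_2n+\mathrm O\big(\log^{2/3}n\cdot\log(2M)\big).
$$

*(b) Under Assumption 2, the choice $s=k$ locates the global minimum to within $\epsilon$, with*

$$
\mathbb E\,\mathcal C\le\tfrac{11}8\log_2n+\mathrm O(\log\log n).
$$

To compare these bounds with what is possible, let $\mathcal U_R$ be the class of finite objectives that satisfy Assumption 2 and have their minimizer within $R$ of $x_{\mathsf g}$. Part (a) below is a form of Kiefer's bound, and part (b) is the usual counting bound. We prove both for completeness.

**Proposition 1.** *Let $R\ge3\epsilon$. Consider an algorithm that sees exact objective values and, for every $f\in\mathcal U_R$, always returns a point within $\epsilon$ of the minimizer.*

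*(a) If it is deterministic, it makes at least $\log_\phi(R/\epsilon)-1$ evaluations on some $f\in\mathcal U_R$.*

*(b) If it is randomized, it makes at least $\log_2(R/\epsilon)-5$ evaluations in expectation on some $f\in\mathcal U_R$.*

Thus the order $\log n$ cannot be improved, and the leading constant is what remains to be gained. Since $11/8<\kappa$, Corollary 1 goes below the worst-case cost of every deterministic algorithm. In part (a) of the corollary, even the slowest run attains the optimal deterministic constant.

## 4. Implementations

**Langevin Monte Carlo.** Algorithm 1 can replace the routine `AdaptStepsize` of Kim et al. at every SMC step, with $h_{\mathsf{guess}}=h_{t-1}$. If its coins are independent of the particles and the frozen noise, Theorem 1 applies conditionally on them whenever the resulting objective satisfies Assumption 1. The previous step size need not be feasible for the new objective.

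**Kinetic Langevin Monte Carlo.** Kim et al. alternate between updating the step size and the refreshment rate. Theorem 1 applies in the same way to each step size update. It does not bound the number of alternations.

The gain in the leading constant is about $4.5\%$ and is asymptotic. At coarse tolerances such as $\epsilon=0.01$, the additive terms in our bounds outweigh it. We report no experiments.

## 5. Conclusions

We showed that randomization lowers the leading cost of one-dimensional step size tuning from $1.4404\log_2n$, the deterministic optimum, to $1.375\log_2n$. No smoothness, convexity or symmetry is needed. Two questions remain open. The optimal randomized constant for unimodal objectives lies in $[1,11/8]$, and we have not determined it. Also, when $M$ exceeds a small power of $n$, we prove only the golden section rate.

## References

Avriel, M. and Wilde, D. J. Optimality proof for the symmetric Fibonacci search technique. *Fibonacci Quarterly*, 4(3), 1966.

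Bentley, J. L. and Yao, A. C. An almost optimal algorithm for unbounded searching. *Information Processing Letters*, 5(3), 1976.

Brent, R. P. *Algorithms for Minimization without Derivatives*. Prentice-Hall, 1973.

Chewi, S., Bubeck, S., and Salim, A. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023. arXiv:2209.07513.

Del Moral, P., Doucet, A., and Jasra, A. Sequential Monte Carlo samplers. *Journal of the Royal Statistical Society B*, 68(3), 2006.

Fine, T. Optimum search for the location of the maximum of a unimodal function. *IEEE Transactions on Information Theory*, 12(2), 1966.

Goldstein, A. S. and Reingold, E. M. A Fibonacci version of Kraft's inequality applied to discrete unimodal search. *SIAM Journal on Computing*, 22(4), 1993.

Kao, M.-Y., Reif, J. H., and Tate, S. R. Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem. *Information and Computation*, 131(1), 1996.

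Kiefer, J. Sequential minimax search for a maximum. *Proceedings of the American Mathematical Society*, 4(3), 1953.

Kim, K., Xu, Z., Gardner, J. R., and Campbell, T. Tuning sequential Monte Carlo samplers via greedy incremental divergence minimization. *ICML*, 2025. arXiv:2503.15704.

Krieg, D. Randomized versus deterministic optimization for convex and symmetric input classes. arXiv:2611.37642, 2026.

Morin, P., Mulzer, W., and Reddad, T. Encoding arguments. *ACM Computing Surveys*, 50(3), 2017.

Orseau, L. and Hutter, M. Line search for convex minimization. arXiv:2307.16560, 2023.

Pronzato, L., Wynn, H. P., and Zhigljavsky, A. A. *Dynamical Search*. Chapman & Hall/CRC, 2000.

Witzgall, C. Fibonacci search with arbitrary first evaluation. *Fibonacci Quarterly*, 10(2), 1972.

## A. Algorithms

### A.1. `FindBracket`

For $j\in\mathbb Z$, let $z_j=x_{\mathsf g}+\operatorname{sign}(j)(2^{|j|}-1)\epsilon$. Call $j$ *descending* if $z_j+\epsilon\prec z_j$, and *ascending* otherwise. Testing an index takes two evaluations.

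> 1. Test $0$. If it is descending, test $1,2,4,\dots$ until an index is ascending. Otherwise test $-1,-2,-4,\dots$ until an index is descending.
> 2. Bisect the integers between $0$ and the last index tested, keeping the lower end descending and the upper end ascending, until the ends are $j$ and $j+1$.
> 3. Return $(z_j,\,b,\,z_{j+1}+\epsilon)$, where $b$ is the better of $z_j+\epsilon$ and $z_{j+1}$. These two points may coincide.

### A.2. `Clip`

The remaining routines start from triples that extend beyond the current bracket $(A,B,C)$. To keep the search inside it, they use a modified order. Let

$$
S=\{x\in(A,C):x\preceq B\}.
$$

In the *restricted order* $\lhd$, the points of $S$ come first, ordered by $\prec$. All other real numbers follow, by increasing distance from $B$, with ties broken to the left. Since $f(B)$ is known, one evaluation per point suffices for all comparisons.

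Given a $\lhd$-bracket $(a,b,c)$, `Clip` returns $(\max(a,A),\,b',\,\min(c,C))$, where $b'=b$ if $b\in S$ and $b'=B$ otherwise.

### A.3. `GoldenFinish`

The input is a bracket $(A,B,C)$ of width $w>\epsilon$, and comparisons use its restricted order.

> 1. Start from $(a,b,c)=(B-w,\,B,\,B+\phi w)$.
> 2. While $c-a>\epsilon$, evaluate $a+c-b$, and keep the better of the two interior points together with its two neighbors.
> 3. Apply `Clip`.

### A.4. `LazyHalving`

The input is a bracket $(A,B,C)$ of width $w$, and comparisons use its restricted order. Put $q=s+2$ and $\ell_j=2^{1-j}w$.

> 1. Draw $J\in\{0,\dots,2^q-1\}$ and $\sigma\in\{-1,+1\}$ uniformly and independently.
> 2. Evaluate $m_0=B-w+(J+\frac12)\ell_q$, and start in $\mathsf{Skew}(m_0,\sigma)$ at mesh $\ell_0$.
> 3. Run $q+1$ rounds of §3.1 and apply `Clip`.

The *cost* of the block is $q+2$ plus the number of double rounds. This charges one evaluation for $m_0$ and for every point listed as evaluated in §3.1, even if it lies outside $(A,C)$.

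## B. Theoretical Analysis

Assumption 1 is in force throughout. Together with the tie-breaking rule, it gives

$$
x<y\le\underline x\ \Longrightarrow\ y\prec x,\qquad\qquad \overline x\le x<y\ \Longrightarrow\ x\prec y. \tag{1}
$$

The second implication includes the case where one or both values are infinite.

### B.1. Brackets Contain a Local Minimum (Lemma 1)

The first lemma adapts Lemma 1 of Kim et al. (2025) to the order $\prec$.

**Lemma 1.** *If $(a,b,c)$ is a bracket, then $b<x^\infty$ and $(a,c)$ contains a local minimum of $f$.*

*Proof.* Since $a<b$ and $b\prec a$, we have $f(b)<f(a)$, so $b<x^\infty$. Also $f(b)\le f(c)$.

If $c<x^\infty$, put $b'=b$ and $c'=c$. Otherwise let $v=\max(b,\overline x)$, choose $c'\in(v,x^\infty)$, and let $b'$ be the better of $b$ and $v$. Then $f(b')\le f(v)<f(c')$ and $f(b')\le f(b)<f(a)$.

In both cases $f$ is continuous on $[a,c']\subseteq[a,c]$, and its value at the interior point $b'$ is at most its value at either end. Its minimum over $[a,c']$ is therefore attained in the interior. ∎

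### B.2. `Clip` and `GoldenFinish` (Lemma 2)

We next check that searching in the restricted order yields true brackets.

**Lemma 2.** *`Clip` returns a $\prec$-bracket with interval $(a,c)\cap(A,C)$. `GoldenFinish` returns a $\prec$-bracket of width at most $\epsilon$ after at most $\log_\phi(w/\epsilon)+3$ evaluations.*

*Proof.* If $b\notin S$, then $a,c\notin S$ and $|b-B|\le\min(|a-B|,|c-B|)$, which forces $a<B<c$. Hence $b'\in S\cap(a,c)$ whether or not $b\in S$.

Let $u$ be an end of the clipped triple. If $u\notin S$, then $u\in[A,C]\setminus S$, so $b'\preceq B\prec u$. If $u\in S$, then $u\in\{a,c\}$, and $b\lhd u$ gives $b\in S$ and $b'=b\prec u$. This proves the first claim.

The starting triple of `GoldenFinish` is a $\lhd$-bracket, because $B\in S$ and both ends lie outside $(A,C)$. Its width is $\phi^2w$ and its gaps are in ratio $1:\phi$. The new point splits such a bracket into gaps in ratio $1:\phi^{-1}:1$. Either outcome again has gaps in ratio $1:\phi$, up to reflection, and is narrower by a factor $\phi$. So $\lceil\log_\phi(w/\epsilon)\rceil+2$ evaluations suffice. ∎

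### B.3. `FindBracket` (Lemma 3)

**Lemma 3.** *`FindBracket` returns a bracket of width between $2\epsilon$ and $n\epsilon$ after $\mathrm O(\log\log n)$ evaluations.*

*Proof.* By (1), every index $j\ge\log_2n$ is ascending and every index $j\le-\log_2n$ is descending. Steps 1 and 2 therefore take $\mathrm O(\log\log n)$ tests.

At the end, $z_j+\epsilon\prec z_j$ and $z_{j+1}\prec z_{j+1}+\epsilon$, while $z_j+\epsilon\le z_{j+1}$. So the output is a bracket of width $z_{j+1}-z_j+\epsilon\ge2\epsilon$.

If $j\ge0$, then $z_j<\overline x$ by (1), so $z_{j+1}-z_j=2^j\epsilon<R+\epsilon$. If $j<0$, then $z_{j+1}+\epsilon>\underline x$ by (1), so $z_{j+1}-z_j=2^{|j+1|}\epsilon<R+2\epsilon$. The width is thus at most $R+3\epsilon\le n\epsilon$. ∎

### B.4. `LazyHalving` (Lemmas 4 and 5)

We follow two runs at the same mesh $\ell$ under the same order $\lhd$. Their states form a *regular pair with center $m$* if, as an unordered pair, they are of one of two types:

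$$
\begin{aligned}
\text{type }0:&\quad\{\mathsf{Skew}(m,+1),\ \mathsf{Skew}(m,-1)\},\\
\text{type }1:&\quad\{\mathsf{Bal}(m,d),\ \mathsf{Skew}(m-d\ell,d)\}\quad\text{for some }d\in\{-1,+1\}.
\end{aligned}
$$

For both types, the definitions of the states give

$$
m\lhd m-\ell,\qquad m\lhd m+\ell,\qquad\text{and the two intervals intersect in }(m-\ell,m+\ell). \tag{2}
$$

**Lemma 4.** *Let $\lhd$ be any strict total order, and apply one round to both members of a regular pair with center $m$. One of the following happens.*

- *(a) The new pair has type $0$ and center $m$.*
- *(b) The new pair has type $1$ and center $m'\in\{m-\ell/2,\,m+\ell/2\}$, and $m$ is the better of the two points $m'\pm\ell/2$.*
- *(c) The two intervals are disjoint after at most one further round.*

*In cases (a) and (b), neither run has a double round if the old and new types are both $0$. Otherwise exactly one run does.*

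*Proof.* Put $p_e=m+e\ell/2$ for $e=\pm1$. In either type, one member probes $p_{+1}$ and the other probes $p_{-1}$. Call the round *exceptional* if the pair has type $1$ and $m-d\ell\lhd p_{-d}$.

Suppose first that the round is not exceptional. We claim that the member probing $p_e$ moves to

$$
\mathsf{Skew}(m,-e)\ \text{ if }m\lhd p_e,\qquad\qquad\mathsf{Bal}(p_e,e)\ \text{ if }p_e\lhd m. \tag{3}
$$

There are three kinds of member to check.

- For $\mathsf{Skew}(m,e)$, the first case is R1. In the second case R3 applies with $y=m+e\ell$, and $m\lhd y$ by (2), so the result is $\mathsf{Bal}(p_e,e)$. The round is double exactly when $p_e\lhd m$.
- For $\mathsf{Bal}(m,d)$, we have $e=d$, and the two cases are R1 and R2. The round is never double.
- For $\mathsf{Skew}(m-d\ell,d)$, we have $e=-d$. Since the round is not exceptional, R3 applies, with $b=m-d\ell$ and $y=m\lhd b$. The result is $\mathsf{Skew}(m,d)$ if $m\lhd p_{-d}$, and $\mathsf{Bal}(p_{-d},-d)$ otherwise. The round is always double.

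This proves (3). If neither probe is better than $m$, we get (a). If only $p_e$ is better than $m$, the new pair is $\{\mathsf{Bal}(p_e,e),\mathsf{Skew}(m,e)\}$. This pair has type $1$ at mesh $\ell/2$ with center $p_e$, and $m\lhd m+e\ell$, so we get (b). If both probes are better than $m$, the new intervals are $(m-\ell,m)$ and $(m,m+\ell)$, so we get (c). The count of double rounds follows from the three items above.

Now suppose the round is exceptional. The rules commute with reflection, so assume $d=+1$. By R1, the skew member moves to the interval $(m-2\ell,\,m-\ell/2)$. The balanced member moves either to the interval $(m,m+\ell)$, which is disjoint from it, or to $\mathsf{Skew}(m,-1)$ at mesh $\ell/2$.

In the latter case, its next round has $x=m-\ell/4$ and $y=p_{-1}$. If $m\lhd x$, its interval becomes $(m-\ell/4,\,m+\ell/2)$. If $x\lhd m$, then $x\lhd m\lhd m-\ell\lhd y$, and its interval becomes $(m-\ell/2,\,m)$. Intervals only shrink, so (c) holds in every case. ∎

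We now average over the starting point. The next lemma says that a block can be slow only if it is likely to discard any given point.

**Lemma 5.** *`LazyHalving` returns a bracket whose interval lies in $(A,C)$ and has length at most $2^{-s}w$. Its cost $X$ satisfies $s+4\le X\le2s+7$. For any fixed $z\in(A,C)$, let $p$ be the probability that the returned interval does not contain $z$. Then*

$$
\mathbb E X\le\tfrac{11}8s+6+6sp .
$$

*Proof.* We have $|m_0-B|<w$, while both ends of the starting state are farther than $w$ from $B$. The starting state is therefore a $\lhd$-bracket. After $q+1$ rounds the width is at most $3\ell_{q+1}=3\cdot2^{-s-2}w\le2^{-s}w$. Lemma 2 gives the first claim, and the bounds on $X$ follow from its definition.

For each $J$, consider the two runs with $\sigma=+1$ and $\sigma=-1$. Call $J$ *good* if both returned intervals contain $z$. By a union bound, $\mathbb P(J\text{ is not good})\le2p$.

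Let $J$ be good. Its two runs start as a pair of type $t_0=0$ with center $m_0$. Case (c) of Lemma 4 cannot occur in rounds $1,\dots,q$, since the intervals would then be disjoint after round $q+1$. So after round $j\le q$ the pair is regular, with some type $t_j$ and center $m_j$.

*The map $J\mapsto(t_1,\dots,t_q)$ is injective on good $J$.* All starting points lie in the same lattice

$$
\Gamma=B-w+\ell_q/2+\ell_q\mathbb Z .
$$

Round $j$ moves the center by $0$ or $\pm\ell_j$, so $m_q\in\Gamma$. By (2), we have $|m_q-z|<\ell_q$, and $m_q$ is better than both of its neighbors in $\Gamma$. Two distinct points of $\Gamma$ with these properties would be neighbors, each better than the other. Hence $m_q$ is the same point for every good $J$.

By Lemma 4, $m_{j-1}=m_j$ if $t_j=0$, and $m_{j-1}$ is the better of $m_j\pm\ell_j$ if $t_j=1$. The order $\lhd$ does not depend on $J$. The types therefore determine $m_{q-1},\dots,m_0$ in turn, and $m_0$ determines $J$. This proves injectivity.

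For good $J$, Lemma 4 shows that the two runs together have

$$
H(t)=\#\{1\le j\le q:(t_{j-1},t_j)\ne(0,0)\}
$$

double rounds among their first $q$. Since $H\ge0$, injectivity gives

$$
2^{-q}\sum_{J\text{ good}}H(t(J))\le2^{-q}\sum_{t\in\{0,1\}^q}H(t)=\tfrac12+\tfrac34(q-1)\le\tfrac34q .
$$

For any other $J$, the two runs together have at most $2q$ such rounds. Averaging over $\sigma$, the expected number of double rounds among the first $q$ is at most $\frac38q+2qp$. The last round adds at most one. With $q=s+2$,

$$
\mathbb EX\le(q+2)+\tfrac38q+2qp+1\le\tfrac{11}8s+6+6sp .\qquad∎
$$

### B.5. The Main Loop (Theorem 2)

To combine the blocks, we apply Lemma 5 at a median of the remaining local minima, taken at resolution $\epsilon$. Such a median can be discarded only $\mathrm O(\log 2M)$ times.

**Theorem 2.** *Lines 2 and 3 of Algorithm 1 end with a bracket of width at most $\epsilon$. Their total cost $\mathcal C'$ satisfies*

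$$
\mathcal C'\le\kappa k+7k/s+2s+10
$$

*on every run. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathcal C'\le\tfrac{11}8k+\mathrm O\big(k/s+s^2\log(2M/\delta)\big).
$$

*The same bound with $\delta=1$ holds for $\mathbb E\,\mathcal C'$.*

*Proof.* Let $I\ge1$ be the number of blocks executed, let $X_i$ be the cost of block $i$, and let $N=\sum_{i\le I}X_i$. After $i$ blocks the width is at most $2^{k-is}\epsilon$. A block starts only if the width exceeds $\epsilon$, so $(I-1)s<k$. Lemmas 2 and 5 give the claim about the final bracket.

*The bound on every run.* The loop condition held before block $I$, so

$$
N\le(\kappa s+6)(I-1)+k/s+2s+7 .
$$

If `GoldenFinish` is called, then $Is<k$ and it costs at most $\kappa(k-Is)+3$. Using $(I-1)s<k$ gives the stated bound whether or not it is called.

*Few blocks discard their median.* Let $E$ be the set of endpoints of $M$ closed intervals of length $\epsilon$ that cover the local minima, so $|E|\le2M$. At the start of block $i$, the current interval is longer than $\epsilon$. By Lemma 1 it meets one of the covering intervals, so it contains one of that interval's endpoints. It therefore contains $\nu_i\ge1$ points of $E$.

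Let $\zeta_i$ be the $\lceil\nu_i/2\rceil$-th smallest of these points. Set $Y_i=1$ if the interval returned by block $i$ does not contain $\zeta_i$, and $Y_i=0$ otherwise. The intervals are nested, so $\nu_i$ is nonincreasing. If $Y_i=1$ and $i<I$, the new interval lies on one side of $\zeta_i$, and $\nu_{i+1}\le\nu_i/2$. Hence, on every run,

$$
\sum_{i\le I}Y_i\le\Lambda:=\log_2(4M). \tag{4}
$$

*Concentration.* For $i\le I$, put $D_i=X_i-6sY_i-\frac{11}8s-6$. The event $\{i\le I\}$ and the point $\zeta_i$ are determined by the earlier blocks. By Lemma 5, $|D_i|\le9s$, and $D_i$ has nonpositive conditional mean given those blocks.

Let $0<\theta\le1/(9s)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the conditional mean of $e^{\theta D_i}$ is at most $e^{81\theta^2s^2}$. Therefore

$$
\exp\Big(\sum_{j\le\min(i,I)}(\theta D_j-81\theta^2s^2)\Big),\qquad i\ge0,
$$

is a supermartingale starting at $1$. Put $\lambda=\log(2/\delta)$. Since $I$ is bounded, Markov's inequality and (4) show that, with probability at least $1-\delta/2$,

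$$
N\le\big(\tfrac{11}8s+6+81\theta s^2\big)I+6s\Lambda+\lambda/\theta. \tag{5}
$$

We use (5) for two values of $\theta$. Both instances hold together with probability at least $1-\delta$.

First take $\theta=1/(81s^2)$. As $I\le k/s+1$,

$$
N\le\tfrac{11}8k+\mathrm O\big(k/s+s^2(\Lambda+\lambda)\big).
$$

Next take $\theta=\gamma/(81s)$, where $\gamma=\kappa-\frac{11}8\in(0,1)$. This gives

$$
N\le(\kappa s+6)I+6s\Lambda+81s\lambda/\gamma .
$$

If `GoldenFinish` is called, the loop ended with $N>(\kappa s+6)I+k/s$. In that case $k<6s^2\Lambda+81s^2\lambda/\gamma$, so `GoldenFinish` costs at most $\kappa k+3=\mathrm O(s^2(\Lambda+\lambda))$.

Adding the two costs proves the high-probability bound. It has the form $\mathbb P(\mathcal C'>\alpha+\beta\log(1/\delta))\le\delta$ for all $\delta\in(0,1)$, with $\beta=\mathrm O(s^2)$. Integrating the tail gives $\mathbb E\,\mathcal C'\le\alpha+\beta$. ∎

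### B.6. `TuneStepsize` (Proofs of Theorem 1 and Corollary 1)

The final bracket has width at most $\epsilon$. By Lemma 1, its middle point is below $x^\infty$ and within $\epsilon$ of a local minimum. Line 1 is deterministic. By Lemma 3, it costs $\mathrm O(\log\log n)$ and yields $1\le k\le\log_2n+1$. Theorem 1 now follows from Theorem 2, and so does Corollary 1(a) on substituting $s=\lceil k^{1/3}\rceil$.

For Corollary 1(b), the choice $s=k$ ends the search after one block. The minimizer is the only local minimum, so by Lemma 1 it lies in the interval of every bracket. Lemma 5, applied with $z$ equal to the minimizer, has $p=0$. The block therefore costs at most $\frac{11}8k+6$ in expectation. ∎

### B.7. Lower Bounds (Proof of Proposition 1)

Translate so that $x_{\mathsf g}=0$.

**(a)** We answer the queries adaptively while maintaining an interval $(a,c)$, initially $(-R,R)$, with three properties:

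- The answers are strictly decreasing along the queried points in $(-\infty,a]$.
- They are strictly increasing along the queried points in $[c,\infty)$.
- At most one queried point $b$ lies in $(a,c)$, and its value is below all other answers.

Let $W=c-a$ if $b$ exists, and $W=\phi(c-a)$ otherwise. A repeated query, or a query outside $(a,c)$, can be answered so that these properties and $W$ are preserved. If $b$ does not exist, a query inside $(a,c)$ receives a new lowest value, which divides $W$ by $\phi$.

Otherwise, by symmetry, let the query be $x\in(b,c)$. If $x-a\ge W/\phi$, give $x$ a value between $f(b)$ and all other answers, and set $c\leftarrow x$. If not, then $c-x>W/\phi^2$. Give $x$ a new lowest value and set $a\leftarrow x$, which leaves no queried point inside. In both cases the new $W$ is at least the old one divided by $\phi$.

After $N$ queries, $W\ge2R\phi^{1-N}$, and $(a,c)$ contains an open interval of length at least $W/2$ with no queried point. Every point of that interval is the minimizer of a piecewise linear member of $\mathcal U_R$ that agrees with all the answers. So the algorithm cannot stop before $W/2\le2\epsilon$, which requires $N\ge\log_\phi(R/\epsilon)-1$.

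**(b)** Let $Q=\lfloor R/(3\epsilon)\rfloor$. For $j=1,\dots,Q$, let $f_j(x)=-x$ for $x\le3j\epsilon$, let $f_j(x)=x$ for $x\ge(3j+1)\epsilon$, and interpolate linearly in between. Then $f_j\in\mathcal U_R$, and no output is correct for two different indices.

Fix the algorithm's random choices. At any query $x$, all but at most one of the $f_j$ answer $x$ or $-x$. By induction on $N$, the algorithm stops within $N$ queries for at most $2^{N+1}-1$ indices. For uniformly random $j$, its expected number of queries is therefore at least

$$
\sum_{N=0}^{\lfloor\log_2Q\rfloor-1}\Big(1-\frac{2^{N+1}}{Q}\Big)\ge\lfloor\log_2Q\rfloor-2\ge\log_2(R/\epsilon)-5 .
$$

Averaging over the random choices shows that the same bound holds for some fixed $f_j$. ∎
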